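# Sharp Error Rates for Variance Penalizing Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how the variance penalty λ in the cost of VadaBoost and EBBoost affects classification error. For a well specified class of dimension $d$ and $n$ examples, we find the worst-case excess error of the cost's minimizer up to logarithmic factors, with no bound on the range of the predictor. For every fixed $0<\lambda<1$ it is $(d/n)^{1/6}$, which is polynomially worse than using no penalty. For every fixed $\lambda>1$ it is $(d/n)^{3/8}$, which is polynomially better. It reaches the minimax rate $(d/n)^{1/2}$ when λ grows to $(n/d)^{1/5}$. Thus, all of the worst-case benefit of the penalty lies outside the range that VadaBoost allows. The lower bounds use binary weak learners, and those for VadaBoost hold at every iteration.

## 1 Introduction

Sample variance penalization [14] selects a predictor by trading the mean of its training loss against the variance of that loss. It is motivated by empirical Bernstein bounds and, for bounded losses, it can converge faster than empirical risk minimization [6, 14]. Shivaswamy and Jebara applied it to the exponential loss of AdaBoost [7] and obtained two algorithms, EBBoost [16] and VadaBoost [17]. Both reduce the squared mean of the loss plus λ times its variance. VadaBoost requires $0\le\lambda\le1$. Its authors regard this restriction as mild, partly because the weight on the variance in the Bernstein bound decays with the sample size.

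This range has a curious feature. At $\lambda=0$, the cost of $f$ is the square of its average exponential loss. At $\lambda=1$, it is the average exponential loss of $2f$. As λ moves from 0 to 1, the classifier therefore leaves AdaBoost and then returns to it. What happens to its error in between, and what happens beyond $\lambda=1$? Since the loss is unbounded, the motivating bound does not say. Table 1 gives the answer.

Table 1: Worst-case behavior on well specified problems, up to logarithmic factors.

| Penalty | Excess error | Examples needed for excess error ε |
|---|---|---|
| fixed $0<\lambda<1$ | $(d/n)^{1/6}$ | $d/\varepsilon^6$ |
| $\lambda\in\{0,1\}$ (baseline) | $(d/n)^{1/4}$ | $d/\varepsilon^4$ |
| fixed $\lambda>1$ | $(d/n)^{3/8}$ | $d/\varepsilon^{8/3}$ |
| $(n/d)^{1/5}\lesssim\lambda\lesssim n/d$ | $(d/n)^{1/2}$ | $d/\varepsilon^2$ |

Our subject is the dependence on λ, and the baseline is included for comparison. The closest earlier guarantees are those of Maurer and Pontil [14] and Duchi and Namkoong [6]. They bound the penalized loss itself, use a penalty that vanishes with $n$, and depend on the range or moments of the loss. Classical rates for boosting control the size of the predictor [2, 3, 4]. The bound of [18] is norm-free, but its constants depend on the distribution. Sharp bounds for AdaBoost under the weak learning assumption concern noiseless labels [8, 9]. The failure of convex boosting under label noise in [11] occurs even with infinite data, whereas in our problems the population minimizer is Bayes optimal for every λ.

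Let $(X_i,y_i)_{i=1}^n$ be *iid* with $y_i\in\{\pm1\}$. We write $P$ and $P_n$ for true and empirical expectations, $L_f:=e^{-yf(X)}$ for the loss, $R^*$ for the Bayes error, and $\theta(x):=|\mathbf E[y\mid X=x]|$. Let $E_f$ be the set where $\operatorname{sign}f$ differs from the Bayes classifier, with $\operatorname{sign}0=1$. The excess error is $\Delta(f):=P[\theta\mathbf 1_{E_f}]$, and we also use $\Delta_2(f):=P[\theta^2\mathbf 1_{E_f}]$. Since $\Pr(\theta\le1/2)\le4R^*$, the Cauchy–Schwarz inequality gives

$$\Delta\le2\Delta_2+2\sqrt{R^*\Delta_2}.\tag{1}$$

The letters $K$ and $k$ denote sufficiently large and sufficiently small positive universal constants, which may change between lines. As in [14], measurability is taken for granted.

## 2 Algorithms and rates

Up to a factor $n^2$, the cost in [16, 17] is

$$C_n(f):=(P_nL_f)^2+\lambda\left(P_nL_f^2-(P_nL_f)^2\right).\tag{2}$$

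Let $C$ be the same cost under $P$. Algorithm 1 restates VadaBoost for a finite set $\mathcal H=-\mathcal H$ of $\{\pm1\}$-valued weak learners, with the best one chosen in each round.

---
**Algorithm 1** VadaBoost [17], for $0\le\lambda\le1$

Set $f_0\leftarrow0$. For $s=0,1,\dots$:

1. Give the examples weights $u_i$ proportional to $\lambda L_{f_s}^2+(1-\lambda)(P_nL_{f_s})L_{f_s}$, with $\sum_iu_i=1$.
2. Choose $G^s\in\mathcal H$ with the largest edge $\gamma_s=\sum_iu_iy_iG^s(X_i)$.
3. Set $\alpha_s\leftarrow\frac14\ln\frac{1+\gamma_s}{1-\gamma_s}$ and $f_{s+1}\leftarrow f_s+\alpha_sG^s$.
---

A *near-minimizer* over a class $\mathcal F$ is any $\hat f\in\mathcal F$ with $C_n(\hat f)\le\inf_{\mathcal F}C_n+n^{-2}$. Lemma 6 will show that VadaBoost eventually produces one over the span of $\mathcal H$. We call $\mathcal F$ *well specified* at λ if it contains $0$ and a real-valued $f^*$ that minimizes $C$ over all functions. This assumption removes approximation error and isolates the effect of the penalty on estimation. Define

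$$r_\lambda(\rho):=\begin{cases}\rho^{1/4}+\left(\lambda(1-\lambda)^2\rho\right)^{1/6},&0\le\lambda\le1,\\[4pt] \rho^{1/2}+\min\left\{\rho^{1/4},\ \rho^{3/8}\lambda^{-1/8}(\lambda-1)^{-1/2}\right\},&\lambda>1.\end{cases}$$

**Theorem 1** *Let $\mathcal F$ be well specified at λ and have pseudo-dimension at most $d\ge1$ (for example, the span of $d$ weak learners). Let $n\ge16$, $\rho:=d\ln n/n$ and $(1+\lambda)\rho\le k$. With probability at least $0.9$, every near-minimizer satisfies $\Delta(\hat f)\le Kr_\lambda(\rho)$. If $\lambda>1$, it also satisfies*

$$\Delta_2(\hat f)\le K\min\left\{\sqrt{\rho/\lambda},\ \ \rho\left(1+\frac1{(\lambda-1)R^*}\right)^2\right\}.\tag{3}$$

**Theorem 2** *Let $m\ge K$ be an integer, $n\ge m$, $N:=n/m\ge\ln^6n$ and $0\le\lambda\le N^{1/5}$. There are a distribution and a set $\mathcal H$ of at most $Km\ln n$ weak learners, whose span is well specified at every penalty, such that with probability at least $0.9$ every near-minimizer over the span satisfies $\Delta(\hat f)\ge kr_\lambda(m/n)$.*

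The two theorems match up to logarithmic factors once $d\ge K\ln n$, uniformly in λ. For larger penalties, Theorem 1 gives the rate $\sqrt\rho$. No method improves on this by more than a logarithm, even when $\mathcal F$ consists of all functions on $d$ points [5, Chapter 14].

A simple calculation suggests why the penalty can hurt. Suppose one input appears $M$ times with one label flipped, and receives the prediction $t$. The total weights on the two labels must balance. For AdaBoost this means $Me^{-t}\approx e^t$, so the flipped example has weight $M^{1/2}$. For $0<\lambda<1$, the term $L_f$ dominates the weights of the correct examples while $L_f^2$ dominates the weight of the flipped one. The balance becomes $Me^{-t}\approx e^{2t}$, and the weight rises to $M^{2/3}$. For $\lambda>1$, the weight of a correct example vanishes at a finite margin, which caps $t$.

## 3 Derivation of the rates

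We apply the empirical Bernstein bound to truncated losses. Call a class *regular* if it consists of functions $g=\Gamma(X,y,\min\{L_f,n\},c)$, with $f\in\mathcal F$ and $c\in[0,2]$, for a fixed Γ that is bounded by one in absolute value and is $n^K$-Lipschitz in its last two arguments.

**Lemma 3** *With probability at least $0.98$, every $g$ in a regular class satisfies $Pg-P_ng\le K(\sqrt{\rho Pg^2}+\rho)$.*

**Proof** For a $[0,1]$-valued class and $n\ge16$, Theorem 6 of [14] states that, with probability at least $1-\delta$, every member satisfies

$$Pg-P_ng\le\sqrt{\frac{18\hat{\mathbf V}[g]\ln(\mathcal M/\delta)}n}+\frac{15\ln(\mathcal M/\delta)}{n-1}.$$

Here $\hat{\mathbf V}$ is the sample variance, and $\mathcal M$ is ten times the largest sup-norm covering number at scale $1/n$ on $2n$ points. The functions $\min\{L_f,n\}$ have pseudo-dimension at most $d$, so their covering number at scale ε is at most $(2en^2/\varepsilon)^d$ [1, Theorem 12.2]. Hence $\ln\mathcal M\le Kd\ln n$ for both classes $\{1-g^2\}$ and $\{(1+g)/2\}$. The bound for the first class yields $P_ng^2\le2Pg^2+K\rho$. Substituting this into the bound for the second proves the lemma. ∎

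Write $L^*:=L_{f^*}$ and $\mu:=PL^*$. Since $\mu^2\le C(f^*)\le C(0)$, we have $0<\mu\le1$. Differentiating $C$ at $f^*$ in bounded directions gives, almost surely,

$$\mathbf E\left[y\left(\lambda L^{*2}+(1-\lambda)\mu L^*\right)\mid X\right]=0.\tag{4}$$

For $\lambda\le1$ we combine clipping, as in [3], with the standard passage from exp-concavity to a variance bound [19].

**Proof of Theorem 1 for $\lambda\le1$** Put $Z:=\lambda+2(1-\lambda)\mu\ge\max\{\lambda,\mu\}$, $p:=\lambda/Z$, $q:=1-p$ and $\phi(t):=pe^{-2t}+qe^{-t}$. By (4), $f^*(x)$ is the unique minimizer of $\mathbf E[\phi(yt)\mid x]$. It has the Bayes sign, and $t=|f^*(x)|$ satisfies

$$\frac{1-\theta}{1+\theta}=\frac{\phi'(t)}{\phi'(-t)}\le e^{-2t}.\tag{5}$$

The quantity $\mathbf E[L^{*2}\mid x]$ is convex in $e^{2t}$ and equals one at both ends of $[1,\frac{1+\theta}{1-\theta}]$. Hence $PL^{*2}\le1$.

If $Z<\sqrt\rho$, then $\mathbf EC_n(f^*)\le\lambda+\mu^2+1/n\le3\sqrt\rho$. By Markov's inequality, $P_nL_{\hat f}\le K\rho^{1/4}$ with probability $0.98$. Lemma 3 for $\min\{L_f,1\}$ then bounds the error by $K\rho^{1/4}$. So assume $Z\ge\sqrt\rho$. The identity

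$$C_n(f)=ZP_n\phi(yf)-(1-\lambda)\mu^2+(1-\lambda)(P_nL_f-\mu)^2$$

and the bound $\mathbf E(P_nL^*-\mu)^2\le1/n$ show that, with probability $0.98$,

$$P_n\phi(y\hat f)\le P_n\phi(yf^*)+K\sqrt\rho.$$

Define $B>0$ by $\phi(B)=\rho\phi(-B)$, so that $e^{-4B}\le\rho\le e^{-2B}$. Let $b:=\phi(-B)$ and $F:=b\rho$. Write $\bar f$ for $f$ clipped to $[-B,B]$, and let $g_f:=\phi(y\bar f)-\phi(y\bar f^*)$.

Clipping raises any loss by at most $F$. It lowers the loss of $f^*$ by at most $\phi(yf^*)\mathbf 1\{yf^*<-B\}$. The mean of this term is at most $2F$, by (5) and $\phi\le|\phi'|\le2\phi$. So, outside another event of probability $0.02$, we have $P_ng_{\hat f}\le K(F+\sqrt\rho)$.

On $[-B,B]$ we have $\phi'^2\le\phi\phi''\le b\phi''$, so $e^{-\phi/b}$ is concave. Since $\bar f^*(x)$ minimizes the conditional loss on this interval, the tangent line at $\bar f^*$ gives $Pe^{-g_f/b}\le1$. From $e^{-v}\ge1-v+v^2/3$ for $|v|\le1$, we get $Pg_f^2\le3bPg_f$. Lemma 3 for $g_f/b$ now yields $Pg_{\hat f}\le K(F+\sqrt\rho)$.

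On $E_f$ the conditional loss of $\bar f$ is at least one. By Taylor's theorem, predicting $\theta/8$ in the Bayes direction has conditional loss at most $1-\theta^2/16$. Hence $\Delta_2(f)\le16Pg_f$.

It remains to bound $F$. With $z=e^B$,

$$F=pz^{-2}+qz^{-1}=\rho(pz^2+qz).$$

If $pz^{-2}\ge qz^{-1}$, then $F^2\le2z^{-2}\cdot\rho z^2$. Otherwise $F\le2q/z$, and either $F\le2\rho z$ or $F\le2\rho pz^2$. In all cases $F\le2\sqrt\rho+2(pq^2\rho)^{1/3}$. Finally, $R^*\le\mu$, $\mu p\le\lambda$ and $\mu q\le2(1-\lambda)$. Thus $\Delta_2(\hat f)\le K\rho^{1/3}$ and $R^*\Delta_2(\hat f)\le Kr_\lambda(\rho)^2$, and (1) completes the proof. ∎

For $\lambda>1$, put $\beta:=1/(\lambda-1)$. Completing the square gives

$$C_n(f)/\lambda=\min_c\left\{P_n(L_f-c)^2+\beta c^2\right\},\quad\text{attained at }c=(1-1/\lambda)P_nL_f.\tag{6}$$

The penalty now pulls all losses toward a positive level. Let $c^*:=(1-1/\lambda)\mu$, $\omega:=1-c^*\ge1/\lambda$ and $D^*:=L^*-c^*$. Then $PD^*=\beta c^*$.

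**Lemma 4** *Let $z(x)$ be the value of $L^*$ at the Bayes label of $x$. Almost surely, $z$ is the unique solution in $[c^*,1]$ of*

$$\frac{1-\theta}{1+\theta}=z^3\,\frac{z-c^*}{1-c^*z}.\tag{7}$$

*Consequently, $D^*\ge0$, $1-z\ge\omega\theta/4$ and $\omega R^*\le\beta c^*$.*

**Proof** Equation (4) reads $(1+\theta)z(z-c^*)=(1-\theta)z^{-1}(z^{-1}-c^*)$. The left side is smaller for $z<c^*$ and larger for $z>1$. Rearranging gives (7), whose right side is strictly increasing on $[c^*,1]$. Next,

$$\theta\le1-\frac{1-\theta}{1+\theta}\le(1-z^3)+\frac{(1-z)(1+c^*)}{1-c^*z}\le\frac{4(1-z)}\omega.$$

The last claim holds because $D^*\ge\omega$ at the non-Bayes label. ∎

**Proof of Theorem 1 for $\lambda>1$** Let $c_0:=\max\{c^*,(\lambda\rho)^{1/4}\}$ and $\zeta:=\rho/c_0^2$. Then $\zeta\le\sqrt{\rho/\lambda}$, and $\zeta/\beta\le\sqrt{\lambda\rho}$ is small. We will show that $\Delta_2(\hat f)\le K\zeta$.

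*Removing extreme inputs.* By (4), the product $\Pr(y\mid x)L^*D^*$ has the same value $\tau(x)\ge0$ for both labels. Let $\mathcal X_0:=\{x:z(x)<c_0\}$. This set is null unless $c_0>c^*$, in which case $c_0$ is small, $\omega\ge1/2$ and $c_0^2=\lambda\zeta$. Evaluating τ at the Bayes label, in that case,

$$P[L^*D^*\mathbf 1_{\mathcal X_0}]=2P[\tau\mathbf 1_{\mathcal X_0}]\le2c_0\min\{c_0,\beta c^*\}\le4c_0^2/\lambda\le16\omega^2\zeta.\tag{8}$$

The final bound therefore holds in both cases. Put $D^\circ:=D^*\mathbf 1\{X\notin\mathcal X_0\}$. In both cases, $0\le D^\circ\le1/c_0-c^*\le2\omega/c_0$.

*Truncating the loss.* For $f\in\mathcal F$ and $c\in[0,2]$, define

$$b:=2(\omega+|c-c^*|)/c_0,\qquad D:=\min\{(L_f-c)_+,\,b\},$$
$$g:=D^2-D^{\circ2},\qquad Q:=P(D-D^\circ)^2+\beta(c-c^*)^2.$$

The level $b$ is chosen so that, for $x\notin\mathcal X_0$,

$$\mathbf E[D^*(D+c-L^*)\mid x]=\tau(x)\Big(\sum_{y=\pm1}\frac{D+c}{L^*}-2\Big)\ge0.\tag{9}$$

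Indeed, if neither label is truncated at $b$, then $D+c\ge L_f$ and the two ratios have product at least one. If a label with $L^*=v\le1/c_0$ is truncated, the sum is at least $(b+c)/v+cv\ge bc_0+2c\ge2$.

Expanding the squares and using $PD^*=\beta c^*$,

$$\begin{aligned}Pg+\beta(c^2-c^{*2})&=Q+2P[D^\circ(D+c-L^*)]+2(c-c^*)P[D^*\mathbf 1_{\mathcal X_0}]\\&\ge Q-32\omega^2\zeta.\end{aligned}\tag{10}$$

The second line uses (9), the inequality $c-c^*\ge-L^*$, and (8).

*Comparing with the sample.* Take $f=\hat f$ and $c=(1-1/\lambda)P_nL_{\hat f}$. Since $C_n(\hat f)\le2$, we have $c\le2$. By (6),

$$P_n(L_{\hat f}-c)_+^2+\beta c^2\le P_nD^{*2}+\beta c^{*2}+n^{-2}/\lambda.\tag{11}$$

Here $n^{-2}/\lambda\le\rho/\lambda^2\le\omega^2\zeta$. By (8) and Markov's inequality, $P_n[D^{*2}\mathbf 1_{\mathcal X_0}]\le K\omega^2\zeta$ with probability $0.98$. Hence $P_ng+\beta(c^2-c^{*2})\le K\omega^2\zeta$.

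The functions $g/b^2$ form a regular class, since $2/n\le b\le n-2$. Also $Pg^2\le4b^2Q$. Lemma 3 gives $Pg-P_ng\le Q/2+Kb^2\rho$, where

$$b^2\rho\le8\omega^2\zeta+8(\zeta/\beta)Q.$$

We combine these bounds with (10). Because $\zeta/\beta$ is small, the multiples of $Q$ can be absorbed, and

$$Q\le K\omega^2\zeta,\qquad|c-c^*|\le\sqrt{Q/\beta}\le\omega/16.$$

*Returning to classification.* Let $x\in E_{\hat f}$. If $\theta\ge1/2$, then at the Bayes label $D\ge1-c$ and $D^\circ\le z-c^*$. Lemma 4 gives $D-D^\circ\ge\omega/16$ there.

If $\theta<1/2$, then $z^3\ge1/3$ by (7), so $x\notin\mathcal X_0$. The value of $D$ at the Bayes label is at least its value at the other label. The two values of $D-D^\circ$ therefore differ by at least $1/z-z\ge\omega\theta/4$, and each label has probability at least $1/4$.

In both cases $\mathbf E[(D-D^\circ)^2\mid x]\ge k\omega^2\theta^2$. Thus $\Delta_2(\hat f)\le KQ/\omega^2\le K\zeta$. Lemma 4 gives $1/c^*\le1+\beta/R^*$, so (3) follows.

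If $c^*\ge1/2$, then $\zeta\le4\rho$. Otherwise $R^*\le2\beta c_0$, so $R^*\zeta\le2\beta\rho^{3/4}\lambda^{-1/4}$. Together with $\zeta\le\sqrt\rho$ and (1), this gives $\Delta(\hat f)\le Kr_\lambda(\rho)$. ∎

Although (2) need not be convex for $\lambda>1$, the proof used the choice of $\hat f$ only through (11). The same guarantees therefore hold if we minimize $P_n(L_f-c)_+^2+\beta c^2$ over $f\in\mathcal F$ and $c\in[0,2]$ to accuracy $n^{-2}/\lambda$. This is a convex program when $\mathcal F$ is linear. Such one-sided relaxations of variance come from [6, 12].

We also note that $\lambda\asymp1/\rho$ in (3) gives $\Delta_2\le K\rho$. This single choice yields $\Delta\le K(\sqrt{R^*\rho}+\rho)$ in general and $\Delta\le K\rho/h$ when $\theta\ge h$. Up to logarithms, these are the minimax rates for small Bayes error and for bounded noise [5, 13].

## 4 Are the rates attained?

This section proves Theorem 2. We link inputs with nearly clean labels to inputs with nearly random labels, so that one flipped label among the former changes the prediction on the latter.

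**The weak learners.** A *chain* of length ℓ consists of the points $(j,\pm)$ for $0\le j\le\ell$. Let $a_0:=1$, $a_j:=2^{j-1}$ for $j\ge1$, and

$$\Lambda(f):=\sum_ja_j\big(f(j,+)-f(j,-)\big).$$

The *sets* of the chain are the pairs $\{(j,+),(j,-)\}$ and, for $j\ge1$, the sets $\{(j,+)\}\cup\{(i,-):i<j\}$. Their $2\ell+1$ indicators lie in the kernel of Λ. They form a basis of it, because the second family is triangular modulo the first. Related triangular systems were used to slow down AdaBoost in [15].

The input space consists of $m$ chains of length ℓ, called *blocks*, and one *background* chain of length $\ell'=\lceil K\ln n\rceil$. The background has the additional set $\{(0,+)\}$. Let $\mathcal H$ consist of $\pm1$ and $\pm(2\cdot\mathbf 1_S-1)$ for all these sets $S$. Its span $\mathcal F$ is the space of all functions with $\Lambda=0$ on each block.

**The distribution.** Let $\epsilon:=10^{-6}$ and choose three parameters as follows.

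| | $M$ | $W$ | ν |
|---|---|---|---|
| $\lambda\le1$ | $\epsilon N$ | $\sqrt M+(\lambda(1-\lambda)^2M^2)^{1/3}$ | $\epsilon$ |
| $\lambda>1$ | $\epsilon N/\lambda$ | $\sqrt M$ | $\epsilon\min\{1,\beta M^{-1/4}\}$ |

Let $A=2^\ell$ be the largest power of two with $2A^2W\le\nu N$. In both rows, $\nu N/W\ge kM^{1/4}$ and $\nu N\le2M$. Hence

$$2\le A\le M^{1/4},\qquad W/A\ge M^{1/4}\ge k\ln^{6/5}n.\tag{12}$$

There are three kinds of points.

- In each block, the *confident* points $(0,\pm)$ have probability $M/n$ each. Their label is $-1$ with probability $1/M$, and we call such examples *outliers*.
- In each block, the *marginal* points $(j,\pm)$, $j\ge1$, have probability $a_jAW/n$ each. Their mean label is $\theta_0:=\epsilon'/A$, for a constant $\epsilon'\le1/48$ chosen below. The total mass of all marginal points lies in $[\nu/8,\nu]$.
- In the background, $(\ell',+)$ has probability $0.9$ and the other points share the remaining mass equally. The label of $(j,\pm)$ is $\pm1$, flipped with probability $n^{-2}$.

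Both labels have positive probability everywhere, so $C$ is coercive and has a minimizer for every penalty. By (5) and (7), its value at $x$ depends only on $\mathbf E[y\mid x]$. It therefore has $\Lambda=0$ on each block, and $\mathcal F$ is well specified.

**The sample.** With probability at least $0.9$, all of the following hold.

(a) Each confident point has between $M/2$ and $2M$ positive examples. Each marginal point $x$ appears $n_x\in[a_jAW/2,\,2a_jAW]$ times, with average label in $[0,2\theta_0]$.

(b) No background label is flipped, and $(\ell',+)$ appears at least $0.89n$ times.

(c) There are at most $4m$ outliers. At least $m/10$ blocks are *tilted*, meaning that they have an outlier at $(0,-)$ and none at $(0,+)$.

Parts (a) and (b) and the outlier count follow from Chernoff and union bounds, using (12). A block is tilted with probability $(1-1/n)^n-(1-2/n)^n\ge1/5$. Resampling one example changes the number of tilted blocks by at most two, and does so with probability at most $4m/n$. By the Efron–Stein inequality, that number has variance at most $8m$. Chebyshev's inequality then gives (c). We assume (a)–(c) from now on.

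**Lemma 5** *Suppose $f\in\mathcal F$ has $C_n(f)\le2$, and that its directional derivatives satisfy $|\partial_vC_n(f)|\le31\max\{1,\lambda\}/n$ for all $v\in\mathcal F$ supported on one block with $|v|\le1$. If $\lambda>1$, suppose also that $c:=(1-1/\lambda)P_nL_f\le M^{-1/4}/50$. Then $\Delta(f)\ge k\sqrt{\nu W/N}$.*

**Proof** Put $Z:=\lambda+(1-\lambda)P_nL_f$, $p:=\lambda/Z$ and $\psi(t):=pe^{-2t}+(1-p)e^{-t}$. With $n_x^\pm$ denoting the label counts at $x$, let

$$h_x(t):=n_x^+\psi(t)-n_x^-\psi(-t),\qquad H_x:=h_x(f(x)).$$

Then $\partial_vC_n(f)=-\frac{2Z}n\sum_xH_xv(x)$.

If $\lambda\le1$, the marginal points force $P_nL_f\ge k$, because the average loss at each of them is at least $\sqrt{1-4\theta_0^2}$. Hence $Z\ge k$, $p\ge k\lambda$ and $1-p\ge k(1-\lambda)$. If $\lambda>1$, then $Z=\lambda(1-c)$ and $\psi(t)=e^{-2t}(1-ce^t)/(1-c)$.

Fix a tilted block and put $\xi:=H_{(0,+)}$. In both cases, the directions $\mathbf 1_{(0,+)}\mp a_j^{-1}\mathbf 1_{(j,\pm)}$ give

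$$\left|\xi\mp H_{(j,\pm)}/a_j\right|\le K\qquad(0\le j\le\ell).\tag{13}$$

Consider first a marginal point. We have $-\psi'\ge1$ on $(-\infty,0]$ and $-\psi'\ge-1/4$ on $[0,\infty)$, while $n_x^\pm\in[n_x/3,2n_x/3]$. Therefore

$$h_x'\le-n_x/6,\qquad|h_x(0)|\le2\theta_0n_x.\tag{14}$$

For the confident points, let $\psi_0:=\psi$ if $\lambda\le1$ and $\psi_0(t):=e^{-2t}$ otherwise. Define $B$ and $V$ by $V=M\psi_0(B)=\psi_0(-B)$. By Cauchy–Schwarz, $V^2=M\psi_0(B)\psi_0(-B)\ge M$. If $\lambda\le1$, we also have $V^3=M^2\psi_0(B)^2\psi_0(-B)\ge M^2(1-p)^2p$. Hence $V\ge kW$.

By the assumption on $c$, we have $\psi\le2\psi_0$ everywhere and $\psi\ge\psi_0/2$ on $(-\infty,B+3]$. Since the block is tilted,

$$h_{(0,+)}(t)\ge e^{-6}V/4\quad\text{for }t\le B+3,$$
$$h_{(0,-)}(t)\le(4e^{-2}-e^2/2)V\le-V\quad\text{for }t\ge B+2.$$

We claim that $\xi\ge k_1W$ for a constant $k_1>0$ independent of $\epsilon'$. If $f(0,+)\le B+3$ or $f(0,-)\ge B+2$, this follows from the last two bounds and (13), since $W$ is large. Otherwise $f(0,+)-f(0,-)>1$. As $\Lambda(f)=0$, some marginal point $x=(j,\pm)$ then has $\pm f(x)\le-1/(2A)$. By (14),

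$$\pm H_x\ge n_x\left(\frac1{12A}-2\theta_0\right)\ge a_jW/48,$$

and (13) again proves the claim.

Now (13) gives $H_{(\ell,+)}\ge a_\ell(k_1W-K)$, whereas (14) gives $h_{(\ell,+)}(t)\le4\epsilon'a_\ell W$ for all $t\ge0$. Taking $\epsilon'\le k_1/8$ forces $f(\ell,+)<0$, which is a mistake. Summing over the tilted blocks,

$$\Delta(f)\ge\frac m{10}\cdot\frac{a_\ell AW}n\cdot\theta_0=\frac{\epsilon'AW}{20N}\ge k\sqrt{\nu W/N}.\qquad∎$$

**Proof of Theorem 2** We check that a near-minimizer satisfies the conditions of Lemma 5. Clearly $C_n(\hat f)\le2$. For $|v|\le1$ and $|t|\le1$, the second derivative of $C_n(\hat f+tv)$ in $t$ is at most $8e^2\max\{1,\lambda\}$. Comparing with $t=\pm1/n$ gives the derivative condition.

For $\lambda>1$ we must also bound $c$. Let $\hat\nu\le2\nu$ be the fraction of examples at marginal points. Consider predicting $0$ at marginal points, $\frac14\ln M$ at confident points, and arbitrarily large values of the correct sign on the background. Since $C_n(f)\le\lambda P_nL_f^2$, this shows that

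$$\inf_{\mathcal F}C_n/\lambda\le\hat\nu+8W/N.$$

On the other hand, the root mean square of $L_{\hat f}$ over the marginal examples is at least $1-4\theta_0^2$. By (6) and the triangle inequality,

$$C_n(\hat f)/\lambda\ge\hat\nu(1-8\theta_0^2-2c)+\beta c^2.$$

Since $\nu\theta_0^2\le8W/N$, we obtain $\beta c^2\le4\nu c+137W/N$. Therefore

$$c\le\frac{4\nu}\beta+12\sqrt{\frac W{\beta N}}\le(4\epsilon+12\sqrt\epsilon)M^{-1/4}\le M^{-1/4}/50.$$

It remains to check that $\nu W/N\ge kr_\lambda(1/N)^2$. This is immediate for $\lambda\le1$. For $\lambda>1$, $\nu W/N$ has the order of

$$\min\left\{(\lambda N)^{-1/2},\ \beta\lambda^{-1/4}N^{-3/4}\right\}.$$

For $\lambda\le2$ the first term has order $N^{-1/2}$, and for $\lambda\ge2$ the second is at most twice the first. Both are at least $1/N$ because $\lambda\le N^{1/5}$. ∎

## 5 A limitation of early stopping

In [17], both λ and the number of iterations are chosen on a validation set. We show that no such choice avoids the lower bounds. Write $\|f\|_1$ for the smallest total weight in a representation of $f$ over $\mathcal H$.

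**Lemma 6** *For $0\le\lambda\le1$, the cost of VadaBoost converges to its infimum over the span of $\mathcal H$. If the cost stays above $c_1>0$, then $\alpha_s\le K\gamma_s$ and $\gamma_s\le K(s+1)^{-k}$, with constants that depend only on $c_1$.*

**Proof** We may assume the cost stays above some $c_1>0$, since otherwise it converges to zero. Lemma 2 and Theorem 3 of [17] give

$$C_n(f_{s+1})\le\sqrt{1-\gamma_s^2}\,C_n(f_s).$$

Hence $\prod_s(1-\gamma_s^2)\ge c_1^2$, which implies $\sum_s\gamma_s^2\le K$ and $\alpha_s\le K\gamma_s$. The cost is convex, and $|\partial_GC_n(f_r)|\le2\gamma_r$ for $G\in\mathcal H$. Therefore

$$C_n(f_r)-C_n(f)\le2\gamma_r\|f-f_r\|_1.\tag{15}$$

As in Jones's argument [10], $\|f_r\|_1\le K\sqrt r$ and $\liminf_r\sqrt r\,\gamma_r=0$, so (15) proves convergence.

Now fix $s$ and let $T_j:=\sum_{r=s-j}^s\gamma_r^2$. Taking $r=s-j$ and $f=f_{s+1}$ in (15) gives $kT_j\le K\gamma_{s-j}\sqrt{(j+1)T_j}$. Thus $T_j-T_{j-1}=\gamma_{s-j}^2\ge kT_j/(j+1)$, and

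$$\gamma_s^2=T_0\le T_s\prod_{j=1}^s\Big(1-\frac k{j+1}\Big)\le K(s+1)^{-k}.\qquad∎$$

**Theorem 7** *Let $0\le\lambda\le1$. On the problem of Theorem 2, with probability at least $0.9$, every iterate of VadaBoost satisfies $\Delta(f_s)\ge kr_\lambda(m/n)$. On the problem built for $\lambda=0$, with the same probability, $\Delta(f_s)\ge k(m/n)^{1/4}$ simultaneously for all $s$ and all $\lambda\in[0,1]$.*

**Proof** The marginal points keep the cost above a universal constant, so Lemma 6 applies. Any $v\in\mathcal F$ supported on one block with $|v|\le1$ has $\|v\|_1\le K2^\ell\le Kn$, by back substitution in the triangular system. Hence there is a universal $K_1$, independent of $\ell'$, such that Lemma 5 applies to $f_s$ for all $s\ge n^{K_1}$.

Let $1\le s<n^{K_1}$, and suppose $f_s$ classifies the whole background correctly. On that chain, every term $\pm a_jf_s(j,\pm)$ of $\Lambda(f_s)$ is then nonnegative, while $|\Lambda(G)|\le2$ for all $G\in\mathcal H$. With a large enough constant in $\ell'$,

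$$f_s(\ell',+)\le2\|f_s\|_1/a_{\ell'}\le Kn^{K_1}2^{-\ell'}\le0.01.$$

Thus $C_n(f_s)\ge(0.89e^{-0.01})^2>0.7$. But the constant learner has edge at least $0.78$ in the first round, so $C_n(f_s)\le\sqrt{1-0.78^2}<0.7$. This contradiction shows that $f_s$ misclassifies a background point, as does $f_0$. For these iterates, $\Delta\ge k/\ln n\ge kN^{-1/6}$, which suffices.

For the second statement, the proof of Lemma 5 used the relation between $\lambda\in[0,1]$ and $W$ only through $V\ge kW$. When $W=\sqrt M$, this holds for every such λ. ∎

**Corollary 8** *For every large $n$ there is a problem with $O(\ln n)$ weak learners on which the following holds with probability at least $0.8$. VadaBoost has excess error at least $kn^{-1/4}$ for every $\lambda\in[0,1]$ and every stopping time, while every near-minimizer at $\lambda=2$ gives exactly the Bayes classifier.*

**Proof** Take the problem built for $\lambda=0$ with constant $m$, and apply Theorem 7. Here $R^*\ge k$, so (3) gives $\Delta_2\le K\ln^2n/n$ at $\lambda=2$. By (12), misclassifying any one point contributes at least $kn^{-3/4}$ to $\Delta_2$. ∎

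## 6 Conclusions

This paper found the worst-case classification error of variance penalized exponential loss minimization as a function of the penalty. A fixed penalty strictly between 0 and 1 increases the influence of rare label errors and slows learning. A penalty above 1 limits that influence, and the optimal rate requires λ to grow with the sample size.

These are worst-case results for well specified classes, and the hard distributions depend on $n$. They do not conflict with the gains measured on benchmarks in [17]. For $\lambda>1$, our guarantees cover global near-minimizers and the convex program of Section 3, and we do not claim that the greedy iterates of EBBoost attain them. It would be useful to remove the logarithmic gaps, to allow approximation error, and to test much larger penalties in practice.
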